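\documentclass[11pt,reqno]{amsart}
\usepackage[margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\br}{\mathbf r}
\newcommand{\cE}{\mathcal E}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title[Growth of PINN errors in time]{The exact growth rate in time of PINN errors for the heat-wave system with a Lipschitz interface}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The known error bound for physics-informed neural networks (PINNs) applied to the heat-wave system grows exponentially in the time horizon $T$, although the system is dissipative. We ask how the best network-independent constant in such a bound really grows. For the $L^2$ error of the fields and of the interface displacement, we compute its exponential rate on every Lipschitz interface. The rate is an explicit function of the essential $L^2$ spectrum of the Neumann--Poincar\'e operator, and it is positive exactly when the essential spectral radius exceeds $1/2$. When the radius is below $1/2$, as for smooth, convex and polyhedral structures, the constant is of exact order $T$. We also show that Lipschitz perturbations of a circle can produce arbitrarily fast exponential growth of the $L^2$ error of the fields alone.
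\end{abstract}
\maketitle

\section{Introduction}
A heat equation coupled to a wave equation across a fixed interface is the basic linear model of fluid-structure interaction (FSI). Systems of this type are well posed and dissipative in the energy space \cite{AT,DGHL}, but their energy does not decay uniformly \cite{ZZ}. Their analysis often turns on boundary traces of the wave component, which are more regular than the energy suggests \cite{LLT,BGLT}.

A PINN approximates such a system by minimizing the generalization error $E_G$, a mean square norm of all the residuals. Error bounds in terms of $E_G$ usually come from an energy inequality and Gr\"onwall's lemma \cite{MM}, or from growth bounds for a semigroup \cite{HU}. Geredeli, Rahman and Verma \cite{GRV} proved a bound of the first kind for the heat-wave system with a smooth interface. Their estimate of the squared error has the factor $T+T^2e^T$, contains the boundary and interface residuals to the first power, and has a constant that depends on second derivatives of the network. For single equations on regular domains, M\"uller and Zeinhofer \cite{MZ} and Zeinhofer, Masri and Mardal \cite{ZMM} obtained linear bounds with network-independent constants. They also showed that an $L^2$ boundary penalty forces one to measure the error in a weak norm.

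Since the exact dynamics is contractive, one may suspect that exponential growth is only a by-product of Gr\"onwall's lemma. This leads to two questions.
\begin{itemize}
\item[\textbf{[Q1]}] Let $\kappa(T)$ be the least constant such that, for every network, the $L^2$ error of the fields and of the interface displacement on $(0,T)$ is at most $\kappa(T)E_G$. Is $\kappa(T)$ finite for a nonsmooth interface, and how does it grow with $T$?
\item[\textbf{[Q2]}] If it grows exponentially, can the growth be seen in the $L^2$ error of the fields alone?
\end{itemize}

The answer to [Q1] depends on the Neumann--Poincar\'e operator $K$ of the interface, acting on $L^2$. Theorem~\ref{main} shows that, for every Lipschitz interface,
\[
\lim_{T\to\infty}\frac{\log\kappa(T)}{T}
=\max\Big\{0,\ \max_{\mu\in\sigma_{\rm ess}(K)}\frac{4|\mu|^2-1}{|2\mu-1|^2}\Big\},
\]
and that $\kappa(T)\asymp T$ if the essential spectral radius $\rho$ of $K$ is less than $1/2$.

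The inequality $\rho<1/2$ is Kenig's spectral radius conjecture \cite[Problem 3.2.12]{Ke}. It holds for $C^1$ domains, convex domains \cite{FSS}, polygons and Lipschitz polyhedra \cite{El}; see \cite[Section 1.1]{CHPV}. Colbrook and Sadeghi \cite{CS} recently constructed Lipschitz domains with $\rho>1/2$ in every dimension $d\ge2$. By our formula, an elastic body of such a shape amplifies residuals exponentially. Theorem~\ref{bulk} answers [Q2] affirmatively, for perturbations of the test geometry of \cite{GRV}. We know of no earlier error bound for PINNs on this system with a nonsmooth interface, and of no earlier lower bound in $T$.

The mechanism is as follows. A velocity mismatch $g$ displaces the interface, and elasticity then relaxes this displacement against viscosity. If inertia is neglected, the displacement $z$ obeys $z_t+Bz=-g$, where $B$ is the quotient of the two Dirichlet-to-Neumann maps. This equation is dissipative in $H^{1/2}$, but the loss only measures $g$ in $L^2$. The main step is to show that restoring inertia costs at most a factor $CT$.

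\textbf{Plan of the Paper.} Section 2 collects the energy estimate and the elliptic theory on Lipschitz domains. Section 3 reduces the error to the relaxation equation and answers [Q1]. Section 4 answers [Q2], using an elliptic lemma that is proved in the Appendix, Section 5.

\subsection{Description of the Heat-Wave Problem}
Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded Lipschitz domain. The structure occupies a Lipschitz domain $\Omega_s\Subset\Omega$ with connected boundary $\Gamma_s$. Put $\Omega_f=\Omega\setminus\overline{\Omega}_s$ and $\Gamma_f=\partial\Omega$, and let $\nu$ point out of $\Omega_s$. We consider
\begin{equation}\label{sys}
\left\{\begin{aligned}
u_t-\Delta u&=F&&\text{in }(0,T)\times\Omega_f,\\
w_{tt}-\Delta w+w&=G&&\text{in }(0,T)\times\Omega_s,\\
u&=b&&\text{on }\Sigma_f=(0,T)\times\Gamma_f,\\
u-w_t=g,\qquad\partial_\nu u-\partial_\nu w&=q&&\text{on }\Sigma_s=(0,T)\times\Gamma_s,\\
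(w,w_t,u)(0)&=\Phi&&\text{in }\mathbf H=H^1(\Omega_s)\times L^2(\Omega_s)\times L^2(\Omega_f).
\end{aligned}\right.
\end{equation}
The model of \cite{GRV} is the case $b=g=q=0$; the other data will arise as residuals. The vectors $\br=(F,G,b,g,q,\Phi)$ form a Hilbert space $\mathcal Y_T$, with the $L^2$ norm on the first five entries and the norm of $\mathbf H$ on the last. The components of a vector-valued solution decouple, so we take $u$ and $w$ scalar.

\section{Preliminaries}
We allow complex values, which does not change the norms of the operators considered. The pairings $(\cdot,\cdot)_f$, $(\cdot,\cdot)_s$ on the two domains and $\langle\cdot,\cdot\rangle$ on $\Gamma_s$ are bilinear. We write $\|\cdot\|_A$ for the norm of $L^2(A)$, omitting $A$ when it is clear. Constants $C,c>0$ do not depend on $T$, and $T\ge1$ throughout.

\subsection{Energy solutions}
An \emph{energy solution} of \eqref{sys} satisfies $(w,w_t,u)\in C([0,T];\mathbf H)$, $u\in L^2(0,T;H^1(\Omega_f))$, the initial condition, $u=b$ on $\Gamma_f$, $w(t)-w(0)=\int_0^t(u-g)$ on $\Gamma_s$, and
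\begin{equation}\label{weak}
\frac{d}{dt}\big[(u,\phi)_f+(w_t,\phi)_s\big]+(\nabla u,\nabla\phi)_f+(w,\phi)_{H^1(\Omega_s)}
=(F,\phi)_f+(G,\phi)_s-\langle q,\phi\rangle
\end{equation}
for all $\phi\in H^1_0(\Omega)$. For $b=g=0$ there is a unique energy solution, and
\begin{equation}\label{energy}
\sup_{t\le T}\|(w,w_t,u)\|_{\mathbf H}+\|u\|_{L^2(H^1)}
\le C\big(\|\Phi\|_{\mathbf H}+\|F\|_{L^2(H^1(\Omega_f)')}+\|q\|_{L^2(H^{-1/2})}+\sqrt T\,\|G\|\big).
\end{equation}
This is the standard theory (cf.\ \cite{AT,DGHL}), which uses only the Lax--Milgram lemma and the energy identity. The terms with $F$ and $q$ are absorbed by the dissipation, by Poincar\'e's inequality.

We call $\br\in\mathcal Y_T$ \emph{regular} if $b$ and $g$ belong to $H^1(0,T;H^{1/2})$. Subtracting from $u$ the harmonic function with boundary values $b,g$ shows that regular data also have a unique energy solution. It depends continuously on $b,g$ in that norm.

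\subsection{The relaxation operator}
Let $O$ be a bounded Lipschitz domain with outer normal $n$, and let $v\in H^1(O)$ with $\Delta v\in L^2(O)$. We use three known facts.
\begin{enumerate}
\item[(N1)] $v|_{\partial O}\in H^1(\partial O)$ if and only if $\partial_nv\in L^2(\partial O)$. Each of these two norms is controlled by the other together with $\|v\|_{H^1}+\|\Delta v\|$. This is Ne\v cas' theorem \cite[Theorem 4.24]{McL}.
\item[(N2)] $C^\infty(\overline O)$ is dense in the space $\mathcal V(O)$ of those $v$ for which the conditions in (N1) hold, with its graph norm \cite{CD}, \cite[Appendix A]{MS}.
\item[(N3)] Let $m$ be a smooth vector field with $m\cdot n\ge c$ on $\partial O$. For $v\in\mathcal V(O)$, Rellich's identity and (N2) give
\[
c\|\partial_nv\|_{\partial O}^2\le C\|v\|_{H^1(\partial O)}^2+C\|\nabla v\|^2+2\re\int_O\Delta v\;m\cdot\nabla\bar v .
\]
\end{enumerate}

For $\psi\in H^{1/2}(\Gamma_s)$, let $D_s\psi$ solve $(1-\Delta)v=0$ in $\Omega_s$ with trace $\psi$. Let $D_f\psi$ be harmonic in $\Omega_f$, equal to $\psi$ on $\Gamma_s$ and to $0$ on $\Gamma_f$. For the corresponding problems with an $L^2$ source and zero boundary values, (N3) shows that the map from the source to $\partial_nv\in L^2$ is compact. By transposition,
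\begin{equation}\label{compact}
D_s:L^2(\Gamma_s)\to L^2(\Omega_s)\quad\text{and}\quad D_f:L^2(\Gamma_s)\to L^2(\Omega_f)\quad\text{are compact.}
\end{equation}
The same holds for the harmonic extension $D_0$ of data on $\Gamma_f$, with zero values on $\Gamma_s$.

The operators $\Lambda_s=\partial_\nu D_s$ and $\Lambda_f=-\partial_\nu D_f$ are symmetric and coercive from $H^{1/2}(\Gamma_s)$ to $H^{-1/2}(\Gamma_s)$. By (N1) they are isomorphisms from $H^1(\Gamma_s)$ onto $L^2(\Gamma_s)$. Hence
\[
B=\Lambda_f^{-1}\Lambda_s
\]
is bounded on $H^{1/2}(\Gamma_s)$ and on $H^1(\Gamma_s)$. It extends to a bounded operator on $L^2(\Gamma_s)$, as the transpose of $B'=\Lambda_s\Lambda_f^{-1}$.

Finally, let $\mathcal G$ be the fundamental solution of $-\Delta$, and define
\[
K\phi(x)=\mathrm{p.v.}\int_{\Gamma_s}\partial_{\nu(x)}\mathcal G(x-y)\phi(y)\,dS(y),\qquad\phi\in L^2(\Gamma_s).
\]
The single layer potential of $\phi$ has a trace $S\phi\in H^1(\Gamma_s)$. Its normal derivative is $(\frac12+K)\phi$ from inside and $(-\frac12+K)\phi$ from outside, and $\frac12\pm K$ are Fredholm on $L^2(\Gamma_s)$ \cite{Ve}. We denote by $\sigma_{\rm ess}(K)$ the set of $\mu$ for which $K-\mu$ is not Fredholm on $L^2(\Gamma_s)$, and put
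\begin{equation}\label{beta}
\rho=\max_{\mu\in\sigma_{\rm ess}(K)}|\mu|,\qquad
\beta=\max_{\mu\in\sigma_{\rm ess}(K)}\frac{4|\mu|^2-1}{|2\mu-1|^2},\qquad\omega=\max\{\beta,0\}.
\end{equation}
The number $\beta$ has the sign of $\rho-\frac12$.

\section{Error Growth for Neural Networks}
\subsection{The stability constants}
Fix any energy solution $(u_*,w_*)$ of \eqref{sys} with data $\br_*=(f_1,f_2,0,0,0,\Phi_0)\in\mathcal Y_T$. As in \cite{GRV}, let $(u_\theta,w_\theta)$ be the outputs of one feedforward network with input $(t,x)$. We use the activation $\tanh$ and allow all sizes and weights. The error $(u_\theta-u_*,w_\theta-w_*)$ solves \eqref{sys} with regular data $\br_\theta$. The entries of $\br_\theta$ are the PINN residuals, and the generalization error of \cite{GRV} is $E_G(\theta)=\|\br_\theta\|_{\mathcal Y_T}$.

\begin{definition}
For regular $\br$ with solution $(u,w)$, put
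\[
\cE_0(\br)^2=\int_0^T\big(\|u\|_{\Omega_f}^2+\|w_t\|_{\Omega_s}^2+\|w\|_{\Omega_s}^2\big)dt,\qquad
\cE(\br)^2=\cE_0(\br)^2+\|w\|_{\Sigma_s}^2 .
\]
The \emph{stability constants} are the following suprema over networks with $E_G(\theta)\ne0$:
\[
\kappa_0(T)=\sup_\theta\frac{\cE_0(\br_\theta)}{E_G(\theta)},\qquad
\kappa(T)=\sup_\theta\frac{\cE(\br_\theta)}{E_G(\theta)}.
\]
\end{definition}

\begin{remark}
As in the elliptic case \cite{MZ}, one cannot add $\nabla w$ to the error. For $\psi\in H^1(\Gamma_s)$, the pair $u=-tD_fB\psi$, $w=tD_s\psi$ has data of norm $O(\|\psi\|_{\Gamma_s})$ for fixed $T$, while $\|w\|_{L^2(H^1)}$ is comparable to $\|\psi\|_{H^{1/2}}$.
\end{remark}

\subsection{Reduction to the interface}
We first compare the dynamic response of the structure with its static response. The lemma is a frequency version of the hidden regularity of \cite{LLT}. A related splitting of the stress is used on smooth domains in \cite{BGLT}.

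\begin{lemma}\label{wave}
Let $\lambda=1+i\tau$, $\tau\in\mathbb R$, and $\psi\in H^1(\Gamma_s)$. If $v\in H^1(\Omega_s)$ has trace $\psi$ and $(\lambda^2+1-\Delta)v=f\in L^2(\Omega_s)$, then
\begin{equation}\label{hid}
\|\partial_\nu v\|_{\Gamma_s}\le C\big(\|f\|+\|\psi\|_{H^1(\Gamma_s)}+|\lambda|\,\|\psi\|_{\Gamma_s}\big).
\end{equation}
The solution $v=W_\lambda\psi$ with $f=0$ satisfies
\begin{equation}\label{static}
\|W_\lambda\psi\|\le C\|\psi\|_{\Gamma_s},\qquad
\|\partial_\nu W_\lambda\psi-\Lambda_s\psi\|_{H^{-1/2}(\Gamma_s)}\le C|\lambda|\,\|\psi\|_{\Gamma_s}.
\end{equation}
The constants do not depend on $\tau$.
\end{lemma}

\begin{proof}
Put $M^2=|\lambda|^2\|v\|^2+\|v\|_{H^1}^2$. Testing with $\bar\lambda\bar v$ and taking real parts gives
\[
M^2\le\|f\|M+|\lambda|\,\|\psi\|_{\Gamma_s}\|\partial_\nu v\|_{\Gamma_s}.
\]
Insert $\Delta v=(2-\tau^2+2i\tau)v-f$ in (N3). The term containing $\tau^2$ is
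\[
-\tau^2\int_{\Gamma_s}(m\cdot\nu)|v|^2+\tau^2\int_{\Omega_s}(\dv m)|v|^2\le CM^2 .
\]
Thus $\|\partial_\nu v\|^2\le C(\|\psi\|_{H^1}^2+M^2+\|f\|^2)$, and Young's inequality yields \eqref{hid}.

If $v$ has source $f$ and zero trace, then $(W_\lambda\psi,f)_s=-\langle\psi,\partial_\nu v\rangle$. So \eqref{hid} gives the first bound in \eqref{static}. The function $y=W_\lambda\psi-D_s\psi\in H^1_0(\Omega_s)$ solves $(1-\Delta)y=-\lambda^2W_\lambda\psi$. Since $\|y\|\le C\|\psi\|_{\Gamma_s}$, testing with $\bar y$ gives
\begin{equation}\label{y}
\|y\|_{H^1}\le C|\lambda|\,\|\psi\|_{\Gamma_s}.
\end{equation}

Now take $\phi\in H^1(\mathbb R^d)$ of norm one. Let $\phi_1$ be its mollification at scale $|\lambda|^{-1}$, and $\phi_2=\phi-\phi_1$. By the trace theorem,
\[
\|\phi_1\|_{H^1(\Gamma_s)}+|\lambda|\,\|\phi_1\|_{\Gamma_s}\le C|\lambda|,\qquad
\|\phi_2\|_{H^1}+|\lambda|\,\|\phi_2\|\le C .
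\]
The operator $\partial_\nu W_\lambda-\Lambda_s$ is symmetric, so \eqref{hid} gives
\[
|\langle\partial_\nu y,\phi_1\rangle|=|\langle\psi,(\partial_\nu W_\lambda-\Lambda_s)\phi_1\rangle|\le C|\lambda|\,\|\psi\|_{\Gamma_s}.
\]
By Green's formula and \eqref{y},
\[
|\langle\partial_\nu y,\phi_2\rangle|=|(y,\phi_2)_{H^1(\Omega_s)}+\lambda^2(W_\lambda\psi,\phi_2)_s|\le C|\lambda|\,\|\psi\|_{\Gamma_s}.
\]
Together these prove the second bound in \eqref{static}.
\end{proof}

\begin{theorem}\label{reduce}
For regular $\br$, let $z$ solve
\begin{equation}\label{ode}
z_t+Bz=-g,\qquad z(0)=0 .
\end{equation}
Then $\cE(\br)\le CT\big(\|\br\|_{\mathcal Y_T}+\|z\|_{\Sigma_s}\big)$, where $C$ depends only on the geometry.
\end{theorem}

\begin{proof}
If $b=g=0$, this follows from \eqref{energy} and the trace theorem. By linearity, it remains to treat the cases in which $b$ or $g$ is the only nonzero datum.

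We may assume that this datum is in $C_c^\infty((0,T);H^1)$. Indeed, approximate it in $L^2(0,T;H^{1/2})$. The time primitives of the data then converge in $H^1(0,T;H^{1/2})$, so the time primitives of the solutions converge as energy solutions. The quantity $\cE$ is lower semicontinuous under this convergence.

\emph{The datum $b$.} Let $p$ solve the heat equation in $(0,\infty)\times\Omega_f$ with $p=b$ on $\Gamma_f$, $p=0$ on $\Gamma_s$ and $p(0)=0$. If $A$ is the Dirichlet realization of $-\Delta$ in $\Omega_f$, the Fourier transform of $p$ in time is $A(i\tau+A)^{-1}D_0\hat b$. Hence $\|p\|\le C\|b\|$.

Let $\chi$ be a smooth cutoff equal to $1$ near $\Gamma_f$ and $0$ near $\Gamma_s$. The pair $(\chi p,0)$ solves \eqref{sys} with the datum $b$ and the source $p\Delta\chi-2\dv(p\nabla\chi)$. This source has norm at most $C\|b\|$ in $L^2(H^1(\Omega_f)')$. Applying \eqref{energy} to $(u-\chi p,w)$ proves the claim.

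\emph{The datum $g$.} Now $z\in C^\infty([0,T];H^1(\Gamma_s))$ vanishes near $t=0$. Extend it to an element of $C_c^\infty((0,\infty);H^1(\Gamma_s))$ so that
\[
M:=\|z\|_{H^1(\mathbb R;L^2(\Gamma_s))}\le C\|z\|_{H^1(0,T;L^2(\Gamma_s))}\le C\big(\|g\|_{\Sigma_s}+\|z\|_{\Sigma_s}\big).
\]
Let $W$ solve the damped problem
\[
(\partial_t+1)^2W+(1-\Delta)W=0\ \text{ in }(0,\infty)\times\Omega_s,\qquad W|_{\Gamma_s}=z,
\]
with zero initial data. It is smooth in time with values in $H^1(\Omega_s)$ and decays exponentially. Its Fourier transform is $W_{1+i\tau}\hat z$. By \eqref{static} and Plancherel's theorem,
\[
\|W\|+\|W_t\|+\|\partial_\nu W-\Lambda_sz\|_{L^2(H^{-1/2})}\le CM .
\]
Put $U=-D_fBz$. By \eqref{compact}, $\|U\|+\|U_t\|\le CM$. On $\Sigma_s$ we have
\[
U-W_t=-Bz-z_t=g,\qquad\partial_\nu U=\Lambda_fBz=\Lambda_sz .
\]
Therefore $(u-U,w-W)$ solves \eqref{sys} with $b=g=0$, $\Phi=0$ and
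\[
F=-U_t,\qquad G=2W_t+W,\qquad q=\partial_\nu W-\Lambda_sz .
\]
By \eqref{energy}, its norm in $\mathbf H$ is at most $C\sqrt T M$ at each time. Integrating in time and adding the bounds for $U$, $W$ and $z$, we obtain $\cE(\br)\le CTM$.
\end{proof}

In particular, $\cE$ and $\cE_0$ are continuous on regular data in the norm of $\mathcal Y_T$. The next lemma lets us turn any such datum into a network.

\begin{lemma}\label{dense}
The residual vectors $\br_\theta$ are dense in $\mathcal Y_T$. Consequently $\kappa(T)$ and $\kappa_0(T)$ are the suprema of $\cE(\br)/\|\br\|$ and $\cE_0(\br)/\|\br\|$ over all regular $\br\ne0$. They do not depend on $(u_*,w_*)$, and they do not change if one admits only networks with $E_G(\theta)<\eps$, for any $\eps>0$.
\end{lemma}

\begin{proof}
Networks are dense in $C^2$ on compact sets \cite[Theorem 4.1]{Pi}, and $\br_\theta+\br_*$ is the data vector of $(u_\theta,w_\theta)$. So it suffices to show that the data of smooth pairs are dense. Their initial values are dense in $\mathbf H$. Hence we need only approximate vectors with $\Phi=0$ whose other entries are $C_c^\infty$ in time, with $b,g$ taking values in $H^1$.

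For such data, $u$ and $w$ are smooth in time with values in $H^1$, and their Laplacians are smooth with values in $L^2$. Put $\eta=w|_{\Gamma_s}$. By (N1), the normal derivatives of $w-D_s\eta$ and $u-D_f(\eta_t+g)$ lie in $C^\infty([0,T];L^2)$. The flux condition then gives
\[
\Lambda_f(\eta_t+g)+\Lambda_s\eta\in C^\infty([0,T];L^2(\Gamma_s)).
\]
Thus $\eta_t+B\eta\in C^\infty([0,T];H^1(\Gamma_s))$. Since $\eta(0)=0$, the function $\eta$ lies in the same space. It follows that $(u,w)\in C^\infty([0,T];\mathcal V(\Omega_f)\times\mathcal V(\Omega_s))$. By (N2), this pair is a limit of smooth pairs in $C^2([0,T];\mathcal V(\Omega_f)\times\mathcal V(\Omega_s))$, and their data converge in $\mathcal Y_T$.
\end{proof}

\subsection{The growth rate}
We can now answer [Q1].

\begin{theorem}\label{main}
Let $\Gamma_s$ be Lipschitz, and let $\rho,\omega$ be given by \eqref{beta}.
\begin{enumerate}
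\item[(a)] For every $\eps>0$ and all $T\ge1$,
\[
c\,e^{\omega T}\le\kappa(T)\le C_\eps e^{(\omega+\eps)T}.
\]
In particular, $\kappa$ grows exponentially if and only if $\rho>1/2$.
\item[(b)] If $\rho<1/2$, then $T/\sqrt{12}\le\kappa_0(T)\le\kappa(T)\le CT$ for all $T\ge1$.
\end{enumerate}
\end{theorem}

\begin{remark}
Suppose that $\Omega_s$ is $C^1$, convex, a polygon or a Lipschitz polyhedron. By (b), any quadrature bound $E_G^2\le E_T^2+\eta$ in terms of the training error $E_T$ gives $\cE^2\le CT^2(E_T^2+\eta)$. Here $C$ depends neither on the network nor on the solution.
\end{remark}

\begin{proof}[Proof of Theorem \ref{main}]
The proof has three parts.

\medskip\noindent\textbf{Part I: the upper bounds.}
Let $v$ be the single layer potential of $\phi\in L^2(\Gamma_s)$. Let $\chi$ be a smooth cutoff equal to $1$ near $\Gamma_s$ and $0$ near $\Gamma_f$. The functions $D_sS\phi-v$ in $\Omega_s$ and $D_fS\phi-\chi v$ in $\Omega_f$ have zero traces. They solve equations whose sources depend compactly on $\phi$, with values in $L^2$. By (N1), modulo compact operators on $L^2(\Gamma_s)$,
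\[
\Lambda_sS\equiv\tfrac12+K,\qquad\Lambda_fS\equiv\tfrac12-K,\qquad
(\zeta+B')\Lambda_fS\equiv\tfrac12(\zeta+1)-(\zeta-1)K .
\]
As $\Lambda_fS$ is Fredholm, $\zeta+B$ fails to be Fredholm exactly when
\[
\zeta=\frac{2\mu+1}{2\mu-1}\quad\text{for some }\mu\in\sigma_{\rm ess}(K).
\]
The largest real part of these numbers is $\beta$.

On the half-plane $\re\zeta>\beta$, the operator $\zeta+B$ is therefore Fredholm of index zero. If it is not invertible, then $\zeta+B'$ has a kernel, so $(\zeta\Lambda_f+\Lambda_s)\psi=0$ for some nonzero $\psi\in H^1(\Gamma_s)$. Pairing with $\bar\psi$ shows that $\zeta$ is real and negative. (This is the classical argument for the eigenvalues of $K$; cf.\ \cite{FSS}.) So the largest real part in the compact $L^2$ spectrum of $-B$ equals $\beta$ if $\beta\ge0$, and is negative if $\beta<0$.

Since $B$ is bounded, it follows that $\|e^{-tB}\|_{L^2\to L^2}\le C_\eps e^{(\omega+\eps/2)t}$, with exponential decay when $\rho<1/2$. By \eqref{ode},
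\[
\|z\|_{\Sigma_s}\le\|g\|_{\Sigma_s}\int_0^T\|e^{-tB}\|_{L^2\to L^2}\,dt .
\]
Theorem \ref{reduce} now gives both upper bounds.

\medskip\noindent\textbf{Part II: the linear lower bound.}
We use the weak damping of fast waves, which also underlies the lack of uniform decay in \cite{ZZ}. Let $e_j$ be normalized Dirichlet eigenfunctions in $\Omega_s$, with $(1-\Delta)e_j=\tau_j^2e_j$ and $\tau_j\to\infty$. By \eqref{hid} with $\lambda=1+i\tau_j$, the functions $\tau_j^{-1}\partial_\nu e_j$ are bounded in $L^2(\Gamma_s)$. Let $U_j$ solve
\[
(i\tau_j-\Delta)U_j=0\ \text{ in }\Omega_f,\qquad U_j|_{\Gamma_f}=0,\qquad\partial_\nu U_j=\tau_j^{-1}\partial_\nu e_j\ \text{ on }\Gamma_s .
\]
Put $M_j^2=\tau_j\|U_j\|^2+\|\nabla U_j\|^2$. Testing with $\bar U_j$ and using the multiplicative trace inequality gives $M_j^2\le C\|U_j\|_{\Gamma_s}\le C\tau_j^{-1/4}M_j$. Thus $U_j\to0$ in $H^1(\Omega_f)$.

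The pair
\[
u=te^{i\tau_jt}U_j,\qquad w=\tau_j^{-1}te^{i\tau_jt}e_j
\]
has $G=2ie^{i\tau_jt}e_j$, and all its other data tend to zero. So $\|\br\|^2\to4T$, while $\|w_t\|^2\to T^3/3$. By Lemma \ref{dense}, $\kappa_0(T)\ge T/\sqrt{12}$ on every Lipschitz interface. This proves (b), and also (a) when $\omega=0$.

\medskip\noindent\textbf{Part III: the exponential lower bound.}
Let $\omega>0$. Choose $\zeta$ with $\re\zeta=\omega$ such that $\zeta+B$ is not Fredholm. By Part I this operator is a limit of invertible ones. By stability of the index, it cannot have both closed range and a finite-dimensional kernel. Hence there are $\psi_j$ with
\[
\|\psi_j\|_{\Gamma_s}=1,\qquad\psi_j\rightharpoonup0,\qquad\|(\zeta+B)\psi_j\|_{\Gamma_s}\to0 .
\]
By density we may take $\psi_j\in H^1(\Gamma_s)$. Let $\chi(t)$ be smooth, zero near $0$ and one for $t\ge1/2$. Set
\[
u=-\chi e^{\zeta t}D_fB\psi_j,\qquad w=\chi e^{\zeta t}D_s\psi_j .
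\]
Then $b$, $q$ and $\Phi$ vanish. For fixed $T$, the sources $F$ and $G$ tend to zero by \eqref{compact}. Finally,
\[
g=-\chi e^{\zeta t}(\zeta+B)\psi_j-\chi'e^{\zeta t}\psi_j .
\]
So $\|\br\|$ converges to $\|\chi'e^{\zeta t}\|_{L^2(0,1)}$, which does not depend on $T$. On the other hand $\|w\|_{\Sigma_s}\ge ce^{\omega T}$. Lemma \ref{dense} completes the proof.
\end{proof}

\section{A Test Problem with Exponential Growth}
The solutions in Part III tend to zero in $L^2(\Omega_f)$ and $L^2(\Omega_s)$. They therefore say nothing about $\kappa_0$, and [Q2] needs another argument.

We perturb the concentric circles used for the experiments in \cite{GRV}. Let $\Omega$ be the unit disc, with polar coordinates $(r,\varphi)$. For $0<\alpha<\pi/2$, let $\mathcal X_\alpha$ be the set of $2\pi$-periodic Lipschitz functions $h$ with $|h|\le\frac12$ and $|h'|\le\tan\alpha$. It is compact in the uniform metric. For $h\in\mathcal X_\alpha$, take
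\[
\Omega_s=\{r<\tfrac12e^{h(\varphi)}\}.
\]
The interface makes an angle at most $\alpha$ with the circles about the origin.

\begin{theorem}\label{bulk}
Let $\pi/\sqrt{20}<\alpha<\pi/2$. For all $h$ in a dense $G_\delta$ subset of $\mathcal X_\alpha$,
\[
\limsup_{T\to\infty}\frac{\log\kappa_0(T)}{T}\ \ge\ a(\alpha):=\frac{4\alpha}{\sqrt{\pi^2-4\alpha^2}}-1>0 .
\]
For such $h$, any exact solution and any $a<a(\alpha)$, there are arbitrarily large $T$ and networks with
\[
E_G(\theta)\le e^{-aT}\qquad\text{and}\qquad\cE_0(\br_\theta)\ge1 .
\]
\end{theorem}

Thus an angle of $45^\circ$ suffices for exponential growth, and $a(\alpha)\to\infty$ as $\alpha\to\pi/2$.

\begin{proof}
Fix $0<a<a(\alpha)$ and put $\zeta=a+i(1+a)$. Let $\sigma=\zeta$ in $\Omega_f$ and $\sigma=1$ in $\Omega_s$. For $f\in L^2(\Omega)$, let $v$ solve
\begin{equation}\label{trans}
-\dv(\sigma\nabla v)=f,\qquad v\in H^1_0(\Omega),
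\end{equation}
and let $n_v=\sigma\partial_\nu v\in H^{-1/2}(\Gamma_s)$ be its flux.

Suppose that $\kappa_0(T)\le Ce^{a'T}$ for all $T\ge1$, with $a'<a$. We claim that $n_v\in L^2(\Gamma_s)$. Choose $\chi\in C_c^\infty(0,1)$ with $\int e^{-\zeta t}\chi\,dt=1$. For $\psi\in H^{1/2}(\Gamma_s)$, solve \eqref{sys} on $(0,\infty)$ with $g=\chi\psi$ and all other data zero. Let $U$ and $V$ be the Laplace transforms of $u$ and $w_t$ at $\zeta$. They belong to $H^1$ by \eqref{energy}, and $U-V=\psi$ on $\Gamma_s$. By Lemma \ref{dense},
\[
\|U\|+\|V\|\le C\sum_{j\ge0}e^{-aj}\kappa_0(j+1)\|\psi\|_{\Gamma_s}\le C\|\psi\|_{\Gamma_s}.
\]
The Laplace transform of \eqref{weak} with $\phi=v$, multiplied by $\zeta$, reads
\[
\zeta^2(U,v)_f+\zeta(\nabla U,\nabla v)_f+(\zeta^2+1)(V,v)_s+(\nabla V,\nabla v)_s=0 .
\]
Green's formula for $v$ on each side turns this into
\[
\langle n_v,\psi\rangle=(U,f+\zeta^2v)_f+(V,f+(\zeta^2+1)v)_s .
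\]
So $|\langle n_v,\psi\rangle|\le C\|\psi\|_{\Gamma_s}$, which proves the claim.

Now $\im\frac{\zeta-1}{\zeta+1}=\frac1{1+a}$, so $a<a(\alpha)$ is exactly condition \eqref{cond} below. By Lemma \ref{rough}, for $h$ in a dense $G_\delta$ set there is a source $f$ with $n_v\notin L^2(\Gamma_s)$. For these $h$ the upper limit in the theorem is at least $a$. Intersecting these sets along a sequence $a\uparrow a(\alpha)$ proves the first assertion. For the second, choose $T$ with $\kappa_0(T)>e^{aT}$, rescale a suitable datum, and approximate it by Lemma \ref{dense}.
\end{proof}

\begin{remark}
The same lower bound holds in dimension three for the prism $\Omega_s\times(-2,2)$ inside $\Omega\times(-3,3)$. Multiply $v$ by a nonzero function of $x_3$ in $C_c^\infty(-1,1)$. The product solves \eqref{trans} with an $L^2$ source, and its flux is not in $L^2$. All our lower bounds concern the worst network with a given loss. They limit what the loss can certify, and do not say that training will find such a network.
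\end{remark}

\section{Appendix}
We prove the elliptic lemma used above. The idea of making a solution grow by refining a graph of bounded slope at separated scales is due to Colbrook and Sadeghi \cite{CS}. We need a version with one smooth source and an explicit range of contrasts, so we give the proof in full. The notation introduced here is local to this section.

\begin{lemma}\label{rough}
Let $\re\zeta>0$ and $k=(\zeta-1)/(\zeta+1)$, and assume
\begin{equation}\label{cond}
(\im k)^2>\frac{\pi^2-4\alpha^2}{16\alpha^2}.
\end{equation}
Fix $f\in C_c^\infty(\{r<\frac14\})$ with $\int f\ne0$. For $h$ in a dense $G_\delta$ subset of $\mathcal X_\alpha$, the flux of the solution of \eqref{trans} is not in $L^2(\Gamma_s)$.
\end{lemma}

\begin{proof}
Use the conformal coordinates $x_1=\varphi$, $x_2=\log2r$, in which the interface is $x_2=h(x_1)$ and the fluid lies above it. Divide the equation by $\sqrt\zeta$, so that the coefficients become $\sigma_f=\zeta^{1/2}$ and $\sigma_s=\zeta^{-1/2}$. Then
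\[
k=\frac{\sigma_f-\sigma_s}{\sigma_f+\sigma_s},\qquad\gamma:=\frac2{\sigma_f+\sigma_s},\qquad\gamma^2+k^2=1 .
\]
On the strip $|x_2|<\log2$, the function $v$ has a conjugate $\tilde v$ with $\nabla\tilde v=\sigma(\partial_2v,-\partial_1v)$. The tangential derivative of $\tilde v$ on the interface is the flux. Put $Z_\pm=v\pm i\tilde v$ and
\[
J(h)=\sum_\pm\Big\|\frac d{dx_1}Z_\pm(x_1,h(x_1))\Big\|_{L^2(0,2\pi)}^2\in[0,\infty].
\]
By (N1), a flux in $L^2$ implies $J(h)<\infty$.

If $h_j\to h$ in $\mathcal X_\alpha$, the coefficients converge almost everywhere. So $Z_\pm$ converge locally in $H^1$ modulo constants, and their traces on the graphs converge in $L^2(0,2\pi)$. Thus $J$ is lower semicontinuous. By Baire's theorem, it suffices to show that $J$ is unbounded on every nonempty open set.

\medskip\noindent\textbf{Part I: one sawtooth.}
Let $p(y_1)=\operatorname{dist}(y_1,\mathbb Z)$ and $\tau=\tan\eps$, with $\eps$ small. Given $P,N\in\mathbb C$, put $X_\pm=P\pm iN$. For the flat interface, a solution and its conjugate on side $j\in\{f,s\}$ are
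\[
L_j=Py_1+Ny_2/\sigma_j,\qquad\tilde L_j=Ny_1-\sigma_jPy_2 .
\]
Let $V^X$ be the solution for the interface $y_2=\tau p(y_1)$ such that, on each side, $V^X-L_j$ is $1$-periodic with finite energy per period. This difference carries no net flux, so $\tilde V^X-\tilde L_j$ is periodic too. We may therefore write the traces of $V^X$ and $\tilde V^X$ on the sawtooth as $Py_1+\tau U$ and $Ny_1+\tau\tilde U$, with $U,\tilde U$ periodic.

Up to a constant, $V^X$ is $Py_1+Ny_2/\gamma$ plus a periodic single layer potential. Its density solves $(1-2kK_\tau)\phi=2k(P,N/\gamma)\cdot\nu$, where $K_\tau$ is the periodic Neumann--Poincar\'e operator and $K_0=0$. By Calder\'on's theorem \cite{Ca}, the Cauchy integral on the graph of $\tau p$ is analytic in small $\tau$ as an operator on $L^2$. Hence $U'$ and $\tilde U'$ converge in $L^2(0,1)$ as $\tau\to0$.

To find the limits, note that $(V^X-L_j)/\tau$ has trace $U-Np/\sigma_j$, and its conjugate has trace $\tilde U+\sigma_jPp$. In the limit, $\partial_2$ acts on these harmonic functions as $-|\partial|$ above and $|\partial|$ below, where $|\partial|=(-\partial_1^2)^{1/2}$. So the limits satisfy
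\[
\tilde U'=-|\partial|(\sigma_fU-Np)-\sigma_fPp'=|\partial|(\sigma_sU-Np)-\sigma_sPp' .
\]
This gives $U'=\gamma Np'+kP|\partial|p$ and $\tilde U'=-\gamma Pp'-kN|\partial|p$. Along the sawtooth we thus have
\begin{equation}\label{cell}
\frac d{dy_1}(V^X\pm i\tilde V^X)=X_\pm+\tau R_\pm,\qquad\int_0^1R_\pm=0,\qquad
R_\pm\to\mp i\gamma X_\pm p'+kX_\mp|\partial|p\ \text{ in }L^2 .
\end{equation}
The functions $p'$ and $|\partial|p$ are orthonormal in $L^2(0,1)$.

For smooth weights $A_\pm$ on $[-\alpha,\alpha]$ and $|\vartheta|\le\alpha-\eps$, define
\[
Q_\vartheta(X)=\cos\eps\sum_\pm\int_0^1A_\pm(\vartheta+\eps p')\,|X_\pm+\tau R_\pm|^2dy_1 .
\]
Since $p'=\pm1$ on the two halves of the period, \eqref{cell} gives, uniformly in $\vartheta$,
\begin{equation}\label{expand}
Q_\vartheta(X)=\sum_\pm\big(A_\pm+\eps^2(\mathcal LA)_\pm\big)(\vartheta)\,|X_\pm|^2+o(\eps^2)|X|^2,
\end{equation}
where
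\[
(\mathcal LA)_\pm=\tfrac12A_\pm''\pm2(\im\gamma)A_\pm'+\big(|\gamma|^2-\tfrac12\big)A_\pm+|k|^2A_\mp .
\]

\medskip\noindent\textbf{Part II: the weights.}
The system $\mathcal L$ is cooperative, and $k\ne0$. By the Krein--Rutman theorem it has a Dirichlet eigenfunction $A^0$ with both components positive on $(-\alpha,\alpha)$. Let $\lambda_1$ be the eigenvalue, and write $A^0_\pm=e^{\mp2\vartheta\im\gamma}a_\pm$. Since $|\gamma|^2-2(\im\gamma)^2=1-\re(k^2)$, we have
\[
\lambda_1=\frac{a_\pm''}{2a_\pm}+\frac12-\re(k^2)+|k|^2e^{\pm4\vartheta\im\gamma}\frac{a_\mp}{a_\pm}.
\]
Average the two equations. The last terms have product $|k|^4$, so their average is at least $|k|^2$. Then integrate against $\phi^2$, for real $\phi\in C_c^\infty(-\alpha,\alpha)$, and use $\int\phi^2a_\pm''/a_\pm\ge-\int\phi'^2$. Optimizing over $\phi$ gives
\[
\lambda_1\ge-\frac{\pi^2}{8\alpha^2}+\frac12+2(\im k)^2,
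\]
which is positive by \eqref{cond}.

Take $A_\pm=A^0_\pm+\eta_0(\alpha^2-\vartheta^2)^2$ with $\eta_0>0$ small. These weights are positive inside the interval and vanish at its ends. Both components of $\mathcal LA$ are positive on the closed interval, because the added term contributes $4\eta_0\alpha^2$ at the ends. By \eqref{expand}, there is $c_0>0$ such that for all small $\eps$,
\begin{equation}\label{gain}
Q_\vartheta(X)\ge(1+c_0\eps^2)\sum_\pm A_\pm(\vartheta)|X_\pm|^2,\qquad|\vartheta|\le\alpha-\eps .
\end{equation}

\medskip\noindent\textbf{Part III: refinement.}
Take $\eps$ small with $\alpha/\eps\in\mathbb N$. Call $h\in\mathcal X_\alpha$ an \emph{$\eps$-polygon} if $|h|<\frac12$ and $h$ is piecewise linear with all inclinations $\vartheta$ in $\eps\mathbb Z$. Near an open edge, $v$ is smooth up to the edge from each side, by reflection. With $\ell$ denoting arclength, put $X_\pm=\partial_\ell Z_\pm$ and
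\[
I(h)=\sum_{\text{edges}}\sum_\pm\int A_\pm(\vartheta)|X_\pm|^2d\ell\le CJ(h).
\]
Suppose that $0<I(h)<\infty$. Inside each open edge with $|\vartheta|<\alpha$, choose a closed segment $e$ of rational length. Replace each $e$ by a sawtooth of period $\delta$ and inclinations $\vartheta\pm\eps$, with teeth on the fluid side. This gives an $\eps$-polygon $h_\delta$, with coefficient $\sigma_\delta$ and solution $v_\delta$. We claim that, as $\delta\to0$ through common divisors of the lengths,
\begin{equation}\label{liminf}
\liminf I(h_\delta)\ge\sum_e\int_eQ_\vartheta(X)\,d\ell .
\end{equation}

Use rotated coordinates in which $e=[0,l]\times\{0\}$. Let $\sigma^\eps$ and $\sigma^0$ be the sawtooth and flat coefficients of Part I, and let $\mathbf e_1,\mathbf e_2$ be the coordinate vectors. By the Lax--Milgram lemma there are periodic $\chi_1,\chi_2$ of finite energy such that
\[
H_i=\sigma^\eps\nabla\chi_i+(\sigma^\eps-\sigma^0)\mathbf e_i
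\]
is divergence free. Their gradients decay exponentially in $|y_2|$. Moreover, $V^X$ is the flat solution plus $\sum_i(\partial_iL_f)\chi_i$.

Given $\eta>0$, choose a smooth field $\xi$, compactly supported in a thin rectangle $(0,l)\times(-l',l')$, that is within $\eta$ in $L^2(e)$ of the fluid-side value of $\nabla v$. Put $C_\delta=\delta\sum_i\xi_i\chi_i(x/\delta)$, summed over the segments. For $\phi\in H^1_0(\Omega)$,
\[
\int\sigma_\delta\nabla(v+C_\delta-v_\delta)\cdot\nabla\phi
=\int(\sigma_\delta-\sigma)(\nabla v-\xi)\cdot\nabla\phi-\sum_i\int\phi\,\nabla\xi_i\cdot H_i(x/\delta)+O(\delta)\|\nabla\phi\| .
\]
The first term on the right is supported in the teeth, and is at most $C\delta^{1/2}(\eta+o(1))\|\nabla\phi\|$. The second is $O(\delta^{3/4})\|\phi\|_{L^4}$, since $H_i(x/\delta)$ has local $L^{4/3}$ norm $O(\delta^{3/4})$. By coercivity,
\[
\limsup_{\delta\to0}\ \delta^{-1}\|\nabla(v_\delta-v-C_\delta)\|^2\le C\eta^2 .
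\]
For $x\in e$, let $x_\delta$ be the left end of the tooth above $x$, and let $Y=(-1,2)\times(-1,1)$. Rescaling the last estimate and then letting $\eta\to0$ gives
\[
\int_e\big\|(\nabla v_\delta)(x_\delta+\delta\,\cdot)-\nabla V^{X(x)}\big\|_Y^2\,d\ell(x)\to0 .
\]
Take a sequence that realizes the lower limit in \eqref{liminf}. Along a subsequence, for almost every $x$, the rescaled solutions and their conjugates converge in $H^1(Y)$, modulo constants, to $V^{X(x)}$ and $\tilde V^{X(x)}$. Their tangential derivatives then converge as distributions on the two sides of the tooth. The weights are nonnegative, so lower semicontinuity of the $L^2$ norm and Fatou's lemma prove \eqref{liminf}.

Let the segments nearly exhaust their edges; edges with $|\vartheta|=\alpha$ have weight zero. By \eqref{gain} and \eqref{liminf}, there are $\eps$-polygons arbitrarily close to $h$ on which $I$ is at least $(1+c_0\eps^2/2)I(h)$.

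Finally, every nonempty open subset of $\mathcal X_\alpha$ contains, for small $\eps$, an $\eps$-polygon with inclinations $\pm(\alpha-\eps)$. For this polygon $I>0$. Otherwise the tangential derivative and the flux of $v$ would vanish on an edge. By unique continuation $v$ would then be constant in $\Omega_s\cap\{r>\frac14\}$, contradicting $\int f\ne0$. Iterating the refinement inside the open set, with $\eps$ fixed, shows that $I$ takes arbitrarily large or infinite values there. The same is then true of $J$, which completes the proof.
\end{proof}

\begin{thebibliography}{99}
\bibitem{AT} G. Avalos and R. Triggiani, The coupled PDE system arising in fluid/structure interaction, I, \emph{Contemp. Math.} 440 (2007).
\bibitem{BGLT} V. Barbu, Z. Gruji\'c, I. Lasiecka and A. Tuffaha, Existence of the energy-level weak solutions for a nonlinear fluid-structure interaction model, \emph{Contemp. Math.} 440 (2007).
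\bibitem{Ca} A. P. Calder\'on, Cauchy integrals on Lipschitz curves and related operators, \emph{Proc. Natl. Acad. Sci. USA} 74 (1977).
\bibitem{CHPV} S. N. Chandler-Wilde, R. Hagger, K.-M. Perfekt and J. A. Virtanen, On the spectrum of the double-layer operator on locally-dilation-invariant Lipschitz domains, arXiv:2301.12208.
\bibitem{CS} M. J. Colbrook and S. Sadeghi, A counterexample to Kenig's conjecture for the Laplace double-layer operator, arXiv:2609.07947.
\bibitem{CD} M. Costabel and M. Dauge, Un r\'esultat de densit\'e pour les \'equations de Maxwell r\'egularis\'ees dans un domaine lipschitzien, \emph{C. R. Acad. Sci. Paris} 327 (1998).
\bibitem{DGHL} Q. Du, M. D. Gunzburger, L. S. Hou and J. Lee, Analysis of a linear fluid-structure interaction problem, \emph{Discrete Contin. Dyn. Syst.} 9 (2003).
\bibitem{El} J. Elschner, The double layer potential operator over polyhedral domains I, \emph{Appl. Anal.} 45 (1992).
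\bibitem{FSS} E. Fabes, M. Sand and J. K. Seo, The spectral radius of the classical layer potentials on convex domains, \emph{IMA Vol. Math. Appl.} 42 (1992).
\bibitem{GRV} P. G. Geredeli, M. M. Rahman and D. Verma, Error estimates in physics-informed neural networks to heat-wave fluid-structure interactive system, arXiv:2610.03575.
\bibitem{HU} B. Hillebrecht and B. Unger, Certified machine learning: rigorous a posteriori error bounds for PDE defined PINNs, arXiv:2210.03426.
\bibitem{Ke} C. E. Kenig, \emph{Harmonic Analysis Techniques for Second Order Elliptic Boundary Value Problems}, AMS, 1994.
\bibitem{LLT} I. Lasiecka, J.-L. Lions and R. Triggiani, Nonhomogeneous boundary value problems for second order hyperbolic operators, \emph{J. Math. Pures Appl.} 65 (1986).
\bibitem{McL} W. McLean, \emph{Strongly Elliptic Systems and Boundary Integral Equations}, Cambridge University Press, 2000.
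\bibitem{MM} S. Mishra and R. Molinaro, Estimates on the generalization error of physics-informed neural networks for approximating PDEs, \emph{IMA J. Numer. Anal.} 43 (2023).
\bibitem{MS} A. Moiola and E. A. Spence, Is the Helmholtz equation really sign-indefinite?, \emph{SIAM Rev.} 56 (2014).
\bibitem{MZ} J. M\"uller and M. Zeinhofer, Notes on exact boundary values in residual minimisation, arXiv:2105.02550.
\bibitem{Pi} A. Pinkus, Approximation theory of the MLP model in neural networks, \emph{Acta Numer.} 8 (1999).
\bibitem{Ve} G. Verchota, Layer potentials and regularity for the Dirichlet problem for Laplace's equation in Lipschitz domains, \emph{J. Funct. Anal.} 59 (1984).
\bibitem{ZMM} M. Zeinhofer, R. Masri and K.-A. Mardal, A unified framework for the error analysis of physics-informed neural networks, arXiv:2311.00529.
\bibitem{ZZ} X. Zhang and E. Zuazua, Long-time behavior of a coupled heat-wave system arising in fluid-structure interaction, \emph{Arch. Ration. Mech. Anal.} 184 (2007).
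\end{thebibliography}
\end{document}
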